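# A one-pass greedy approximation for satisfiable subsystems of bounded width

Claude

*Autonomous unpublished manuscript*

**Abstract**

In MAX-SATISFY one is given $m$ weighted linear equations over the rationals and seeks a heaviest subset that has a common solution. For equations with at most $r$ variables each, Nutov and Reichman obtained approximation ratio $\Omega(m^{-1+1/r})$ using $O(rm^{r+1})$ arithmetic operations. We give a simpler, self-contained proof of their theorem. Their two phases and degree threshold are replaced by a single greedy pass, and one application of Hölder's inequality gives the ratio $m^{-1+1/r}/e$. We also show that ratio $m^{-1+1/r}/5$ can be reached with $O(rm^2)$ operations.

*Key words:* Maximum feasible subsystem, Greedy algorithms, Approximation algorithms

## 1 Introduction

When a system of linear equations has no solution, it is natural to ask how much of it can be kept. We study the weighted form of this question.

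**MAX-SATISFY:**
*Instance:* A system $E$ of $m$ linear equations over $\mathbb{Q}$ in a set $V$ of variables, with a rational weight $w(f)>0$ for each $f\in E$.
*Objective:* Maximize $w(I)=\sum_{f\in I}w(f)$ over the subsets $I\subseteq E$ that are satisfiable, that is, have a common solution.

Halldórsson [2] approximated this problem within $\Omega((\log m)/m)$. Feige and Reichman [1] ruled out ratio $\Omega(m^{-1+\varepsilon})$ for every constant $\varepsilon>0$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The situation is better when the equations are short.

**Definition 1.1** *The* support *of an equation is the set of variables that have a nonzero coefficient in it. A system has* width *at most $r$ if all its supports have size at most $r$. The problem $r$-MAX-SATISFY is MAX-SATISFY on such systems.*

The main theorem of Nutov and Reichman [4, Theorem 1.1] gives ratio $\Omega(m^{-1+1/r})$ for $r$-MAX-SATISFY in time $O(rm^{r+1})$. As in [4], all our time bounds charge one step per arithmetic operation. We prove their theorem in the following slightly sharper form, where $e=2.718\ldots$

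**Theorem 1.1** *For every $r\ge 1$, there is a deterministic algorithm for $r$-MAX-SATISFY that runs in time $O(rm^{r+1})$ and returns a satisfiable set $I$ such that*

$$w(S)\le e\,|S|^{1-1/r}\,w(I)$$

*for every nonempty satisfiable $S\subseteq E$. In particular, it has approximation ratio $m^{-1+1/r}/e$.*

The proof in [4], the only earlier one that we know, combines two algorithms. The first repeatedly deletes a variable that occurs in at most $\ell$ equations, and collects a triangular system along the way. The second turns the remaining equations into an $r$-uniform hypergraph and finds a heavy matching in it, which gives a ratio in terms of the number of remaining variables. One then bounds this number, checks that the two solutions are compatible, and chooses $\ell$ to balance the two ratios.

We instead scan a single list of subsystems, heaviest first, and satisfy what we still can. The algorithm has no parameter, and its analysis uses neither degrees, nor a matching bound, nor the number of variables. The whole guarantee comes from one inequality per support, (2) below.

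We keep three ideas from [4]: equations on the same few variables are solved exactly by enumeration, the resulting subsystems are taken greedily, and a single equation can be satisfied as long as one of its variables is free. Our contribution is to let these subsystems and the single equations compete in one list, and to multiply the bounds that they give. The final use of Hölder's inequality resembles the use of Cauchy–Schwarz by Lehmann, O'Callaghan and Shoham [3] in their analysis of greedy set packing; see also [2]. The hardness theorem in [4] is a separate result and is not treated here.

A short additional step, based on the partitioning method of [2], removes $r$ from the exponent of the running time.

**Theorem 1.2** *For every $r\ge1$, there is a deterministic algorithm for $r$-MAX-SATISFY with approximation ratio $m^{-1+1/r}/5$ and running time $O(rm^2)$.*

**Preliminaries:**

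An algorithm has ratio $\rho$ if its output always weighs at least $\rho\cdot\mathsf{opt}$, where $\mathsf{opt}$ is the optimal weight. The constants in our time bounds do not depend on $r$. Each equation is given by its right-hand side and its nonzero coefficients, listed in the order of the variables. Gaussian elimination solves $j$ equations in at most $r$ variables, or finds them inconsistent, in time $O(rj^2)$.

An equation with empty support is either always false and can be discarded, or always true and can be added to the output. So we assume that all supports are nonempty and that $E\ne\emptyset$. For a support $X$ that occurs in $E$, let $E_X$ be the set of equations whose support is exactly $X$. The sets $E_X$ partition $E$.

## 2 The algorithm

The only subroutine is an exhaustive search, which is described in Section 3.

**Lemma 2.1** *Given $t$ weighted equations that together involve at most $r$ variables, a heaviest satisfiable subset can be found in time $O(rt^{r+1})$.*

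For each support $X$, compute a heaviest satisfiable subset $F_X$ of $E_X$. The *candidates* are the sets $F_X$ and the singletons $\{f\}$ with $f\in E$. Initially $I=\emptyset$ and all variables are *free*.

> **For** each candidate $C$, in order of non-increasing weight, **do:**
>
> If $C$ contains a free variable, and all of $C$ can be satisfied without changing a fixed variable, then *accept* $C$: fix its free variables to such satisfying values and set $I\leftarrow I\cup C$.
>
> **EndFor**
>
> **Return** $I$.

Fixed values never change, so $I$ is satisfiable. Once a candidate is accepted, its support has no free variable. Hence at most one candidate from each $E_X$ is accepted, and the accepted candidates are pairwise disjoint.

We turn to the ratio. The first candidate is always accepted, so we may scale the weights to make $w(I)=1$. Let $p(v)$ be the weight of the candidate that fixed the variable $v$, or $0$ if there is none. The weights of the accepted candidates sum to $1$, and each of them fixes at most $r$ variables. Therefore

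$$p(v)\le 1\quad\text{for all } v\in V,\qquad\text{and}\qquad \sum_{v\in V}p(v)\le r. \tag{1}$$

The greedy order gives two facts about each support $X$.

(a) *Every $v\in X$ has $p(v)\ge w(f)$ for all $f\in E_X$.* When $\{f\}$ is examined, either $v$ has been fixed by an earlier candidate, or $f$ can be solved for $v$ and $\{f\}$ is accepted.

(b) *Some $v\in X$ has $p(v)\ge w(F_X)$.* When $F_X$ is examined, either some $v\in X$ has been fixed by an earlier candidate, or all of $X$ is free and $F_X$ is accepted.

Let $S\subseteq E$ be nonempty and satisfiable, and consider a support $X$ for which $S_X=S\cap E_X$ is nonempty. By (b), one variable $v\in X$ has $w(S_X)\le w(F_X)\le p(v)$; in particular, $w(S_X)\le1$. By (a), every other $v\in X$ has $w(S_X)\le |S_X|\,p(v)$. Multiplying these $|X|\le r$ inequalities gives

$$w(S_X)^r\;\le\; w(S_X)^{|X|}\;\le\; |S_X|^{r-1}\prod_{v\in X}p(v). \tag{2}$$

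Take $r$th roots, sum over these supports $X$, and apply Hölder's inequality:

$$w(S)\;\le\;\sum_X |S_X|^{1-1/r}\Big(\prod_{v\in X}p(v)\Big)^{1/r}\;\le\; |S|^{1-1/r}\Big(\sum_X\prod_{v\in X}p(v)\Big)^{1/r}.$$

The sets $X$ are distinct subsets of $V$, so by (1),

$$\sum_X\prod_{v\in X}p(v)\;\le\;\prod_{v\in V}\big(1+p(v)\big)\;\le\;\exp\Big(\sum_{v\in V}p(v)\Big)\;\le\; e^r .$$

Thus $w(S)\le e\,|S|^{1-1/r}$, as required.

By Lemma 2.1, computing the sets $F_X$ takes time $O(r\sum_X|E_X|^{r+1})=O(rm^{r+1})$. Everything else takes time $O(rm^2)$. Indeed, the sets $E_X$ can be found by comparing supports pairwise, there are at most $2m$ candidates to sort, and a candidate $C$ is tested by Gaussian elimination in time $O(r|C|^2)$, where $\sum_C|C|\le 2m$. This proves Theorem 1.1.

## 3 Proof of Lemma 2.1

We use the standard enumeration of bases, as in [4, Lemma 3.1]. For every nonempty set $B$ of at most $r$ of the given equations, find one solution of $B$ if there is any, and list the given equations that this solution satisfies. Return the heaviest list.

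To see that this is optimal, let $F$ be a heaviest satisfiable subset. Choose $B\subseteq F$ whose coefficient vectors form a basis for the span of those of $F$. Then $1\le|B|\le r$. Since $F$ is consistent, each of its equations is a linear combination of those in $B$. Hence the solution found for $B$ satisfies all of $F$.

There are at most $t^j/j!$ sets $B$ of size $j$, and each costs $O(rj^2+rt)$. Since $\sum_j j^2/j!$ converges, the total over $1\le j\le r$ is $O(rt^{r+1})$. $\square$

## 4 Proof of Theorem 1.2

Only large sets $E_X$ are expensive, so we cut them into pieces. Let $t=\lfloor m^{1/r}\rfloor\ge m^{1/r}/2$. As long as some $t$ remaining equations have the same support, remove them as one piece. This produces at most $m/t\le 2m^{1-1/r}$ pieces, and a remainder in which each support occurs fewer than $t$ times. Solve every piece exactly by Lemma 2.1, run the algorithm of Section 2 on the remainder if it is nonempty, and return the heaviest solution $I$ found.

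An optimal solution has weight at most $w(I)$ inside each piece. By Theorem 1.1, it has weight at most $e\,m^{1-1/r}w(I)$ inside the remainder. Hence

$$\mathsf{opt}\le(2+e)\,m^{1-1/r}\,w(I)\le 5\,m^{1-1/r}\,w(I).$$

All calls to Lemma 2.1, including those made for the remainder, are on pairwise disjoint sets of at most $t$ equations. Together they take time $O(r\,t^r m)=O(rm^2)$. The other steps also take time $O(rm^2)$, as in Section 2. $\square$

## 5 Conclusions

One greedy pass over single equations and optimal subsystems with a common support is enough to obtain the theorem of Nutov and Reichman. The proofs use no special property of $\mathbb{Q}$, so both theorems hold over any field when field operations have unit cost.

For fixed $r\ge2$, the exponent cannot be improved for this greedy algorithm. On $n$ variables, take the equation $x_v=1$ with weight $2$ for every $v$, and the equation $\sum_{v\in X}x_v=0$ with weight $1$ for every set $X$ of $r$ variables. Then $m=\Theta(n^r)$. The algorithm of Section 2 returns weight $2n$, while the zero assignment satisfies weight $\binom nr$, so its ratio on these instances is $O(m^{-1+1/r})$.
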